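# THE BEST CONVERGENCE RATE OF A MULTIPLICATIVE SCHWARZ METHOD FOR OBSTACLE PROBLEMS OVER ALL FIXED COARSE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the best worst-case rate that the two-level multiplicative Schwarz method for obstacle problems can attain with a coarse space of dimension at most $N$. The setting is the Laplacian on the unit square or cube, with linear elements on a uniform mesh of size $h$, cubic subdomains of size $H$, overlap $\delta$, and $N\ge H^{-d}$. The coarse space is arbitrary, but it may not depend on the data. The standard coarse space turns out to be optimal among spaces of comparable dimension, so the factors $\log(H/h)$ and $H/h$ of the known theory cannot be removed by a better choice. In three dimensions, a worst-case iteration count that stays bounded as $H\to0$ requires a fixed fraction of all unknowns in the coarse space. Graded coarse spaces attain the lower bound for larger $N$. In three dimensions we also give matching bounds for arbitrary data-independent, possibly random, sequences of subspaces of dimension at most $k$.

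**Key words.** domain decomposition, variational inequalities, obstacle problems, coarse spaces, lower bounds

**AMS subject classifications.** 65N55, 65N30, 65K15

## 1. Introduction

The coarse space is what makes an overlapping Schwarz method scalable. For the Poisson equation, one coarse unknown per subdomain reduces the number of iterations from the order $1/(H\delta)$ to the order $H/\delta$, independently of the fine mesh size $h$; see [4, 7]. For obstacle problems, Badea, Tai, and Wang [2] proved that the two-level multiplicative method halves the energy error in $O(\kappa(H)(H/\delta)^2)$ iterations, where

$$\kappa(s)=\log(2s/h)\quad\text{if } d=2,\qquad \kappa(s)=s/h\quad\text{if } d=3. \tag{1.1}$$

The factor $\kappa(H)$ comes from a discrete Sobolev inequality. The same inequality produces a factor $H/h$ in vertex-based substructuring methods for linear problems, and there wire basket and face-based coarse spaces reduce it to a power of a logarithm [6]. It is natural to ask whether these spaces, spectral coarse spaces [15], or any others can do the same for obstacle problems.

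The objective of this paper is to answer this question for all linear coarse spaces at once. For a model problem on the unit square or cube and every $N\ge H^{-d}$, we find the order of the smallest worst-case iteration count that a data-independent coarse space of dimension at most $N$ can achieve. For $N$ comparable to $H^{-d}$ it is

$$\min\{1/(H\delta),\ \kappa(H)H/\delta\},$$

and the standard coarse space attains it. For larger $N$ we construct optimal spaces that are graded toward the interfaces. We then drop the two-level structure in three dimensions. With data-independent subspaces of dimension at most $k$, halving the error requires, in the worst case, corrections whose supports have total volume at least of order $h^{-2/3}k^{-2/9}$. A randomized multilevel method attains this order in expectation.

The closest earlier work is as follows. The nonlinear coarse interpolation behind the known upper bounds is due to Tai [16]. Park [13] obtained the bounds $1/(H\delta)$ and $\kappa(H)(1+H/\delta)$ for the one- and two-level additive methods with the standard coarse space, by an analysis that also covers variational inequalities. Multigrid methods were analyzed in [1, 10, 16]. Recently Park [14] extended the Xu–Zikatanov identity to composite quadratic problems and determined the sharp mesh dependence of the contraction factors of multigrid methods for obstacle problems. His lower bound, like ours, rests on a suitable set of fine vertices. These results concern particular space decompositions built from nested finite element spaces. To our knowledge, no matching bounds over all coarse spaces, or over all sequences of subspaces, were known.

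Our lower bounds come from one observation. If a function vanishes at the nodes of a quadrature rule, then its mean value equals its quadrature error. We place the contact points at the nodes of a rule that is accurate on the coarse space, so that admissible coarse corrections have a small mean. Points have a small capacity, so the solution still has a large mean. Several ingredients are classical: stratified sampling [9], test functions that vanish at quadrature nodes [12], and the critical density of small holes [5].

The paper is organized as follows. Section 2 describes the problem and the algorithm, and section 3 states the results. The lower bound for arbitrary coarse spaces is proved in section 4, and the optimal spaces are constructed in section 5. Section 6 treats arbitrary sequences of subspaces.

## 2. Problem and algorithm description

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $h,\delta,H$ be powers of two such that

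$$h\le\delta\le H/4,\qquad H\le 1/4 .$$

Distances are measured in the maximum norm. The positive constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\simeq$ are absolute unless stated otherwise.

Let $\mathcal T_h$ be the uniform Freudenthal triangulation of $\mathbb R^d$ with nodes $h\mathbb Z^d$, and let $I_h$ be nodal interpolation. The space $S_h$ consists of the continuous piecewise linear functions that vanish outside $\Omega$. The operators $I_s$ and the spaces $S_s\subset S_h$ are defined in the same way for dyadic $s\ge h$. We write $\|\cdot\|_0$ for the $L^2$ norm, $a(v,z)=\int\nabla v\cdot\nabla z$, and $|v|_1^2=a(v,v)$. An *edge* is a pair of neighboring nodes on an axis-parallel grid line. On any closed union $Q$ of grid cells,

$$|v|_{1,Q}^2\simeq h^{d-2}\sum_{\text{edges }xy\subset Q}(v(x)-v(y))^2,\qquad \|v\|_{0,Q}^2\simeq h^d\sum_{\text{nodes }x\in Q}v(x)^2 . \tag{2.1}$$

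Let $f$ be a linear functional on $S_h$, and let $\alpha\le\beta$ be nodal obstacles, where the values $\alpha=-\infty$ and $\beta=+\infty$ are allowed. We denote by $u$ the minimizer of

$$F(v)=\tfrac12|v|_1^2-f(v)\quad\text{over}\quad K=\{v\in S_h:\ \alpha\le v\le\beta\text{ at the nodes in }\Omega\}. \tag{2.2}$$

Divide $\Omega$ into cubes $\Omega_l$ of side $H$ and put $\Omega_l^\delta=\{x\in\Omega:\operatorname{dist}(x,\Omega_l)<\delta\}$. Color the cubes by parity with $m=2^d$ colors. For $i=1,\dots,m$, let $V_i$ be the sum of the spaces $S_h\cap H_0^1(\Omega_l^\delta)$ of color $i$. These summands have disjoint supports. The coarse space $V_0$ is *any* subspace of $S_h$. We study Algorithm 2 of [2].

**ALGORITHM 1.** Given $u^n\in K$, put $y_{-1}=u^n$. For $i=0,1,\dots,m$, let $y_i$ minimize $F$ over $(y_{i-1}+V_i)\cap K$. Put $u^{n+1}=y_m$.

If $y^+$ minimizes $F$ over a convex set that contains $y$, then

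$$F(y)-F(y^+)=\langle F'(y^+),y-y^+\rangle+\tfrac12|y^+-y|_1^2\ \ge\ \tfrac12|y^+-y|_1^2 . \tag{2.3}$$

Let $T(V_0)$ be the least $n$ such that $F(u^n)-F(u)\le\frac12(F(u^0)-F(u))$ for all $\alpha$, $\beta$, $f$, and $u^0\in K$.

## 3. The main estimates

For a real number $N\ge H^{-d}$, put

$$\Lambda=\frac1{H\delta},\qquad L=\max\Big\{\delta,\frac1{NH}\Big\},\qquad X=\frac1{N^{1/3}h},$$

and define

$$R_2(N)=\min\Big\{\Lambda,\ 1+\frac{\log(2L/h)}{\log(1+NH\delta)}\Big\},$$

$$R_3(N)=\min\Big\{\Lambda,\ 1+\frac{\Lambda}{Nh}+\min\{X,\ X^{3/4}H^{-1/2}\}\Big\}.$$

It follows directly from these formulas that, for $1\le\lambda\le N H^d$,

$$R_d(N/\lambda)\le C(\lambda)R_d(N),\qquad R_d(H^{-d})\simeq\min\{\Lambda,\ \kappa(H)H/\delta\}, \tag{3.1}$$

where one may take $C(\lambda)=\lambda(1+\log_2\lambda)$.

**THEOREM 3.1.** *In the setting of section 2, let $N\ge H^{-d}$.*

*(a) For every $V_0\subset S_h$ with $\dim V_0\le N$ there is a load $f$ such that, with $\alpha=0$, $\beta=+\infty$, and $u^0=0$, Algorithm 1 satisfies*

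$$F(u^n)-F(u)>\tfrac12\big(F(u^0)-F(u)\big) \tag{3.2}$$

*for all $0\le n\le cR_d(N)$.*

*(b) There is a space $V_0\subset S_h$ with $\dim V_0\le N$ such that, for all $\alpha$, $\beta$, $f$, $u^0\in K$, and $n\ge0$,*

$$F(u^{n+1})-F(u)\le\Big(1-\frac c{R_d(N)}\Big)\big(F(u^n)-F(u)\big).$$

*For $N=H^{-d}$ one can take $V_0=S_H$.*

*Consequently, $\min_{\dim V_0\le N}T(V_0)\simeq R_d(N)$.*

The following special cases are obtained by evaluating $R_d(N)$.

**COROLLARY 3.2.** *In the same setting:*

*(i) $T(S_H)\simeq\min\{1/(H\delta),\kappa(H)H/\delta\}$. Every $V_0$ with $\dim V_0\le\lambda H^{-d}$, $\lambda\ge1$, satisfies $T(V_0)\ge c(\lambda)T(S_H)$.*

*(ii) If $d=3$ and $h\le H^3$, then every $V_0$ with $\dim V_0\le1/h$ satisfies $T(V_0)\gtrsim1/(H\delta)$, which is the order of the one-level method.*

*(iii) If $\delta=H/4$ and $N\ge H^{-d}$, then*

$$\min_{\dim V_0\le N}T(V_0)\simeq\begin{cases}\min\Big\{H^{-2},\ 1+\dfrac{\log(H/h)}{\log(1+NH^2)}\Big\},&d=2,\\[3mm] \min\big\{H^{-2},\ 1+(Nh^3)^{-1/3}\big\},&d=3.\end{cases}$$

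Thus, with generous overlap and $H\to0$, a bounded iteration count in two dimensions requires a positive power of $H/h$ coarse functions per subdomain, and any positive power suffices. In three dimensions it requires $N$ of order $h^{-3}$.

We next allow any number of levels and any order of the corrections.

**ALGORITHM 2.** Given subspaces $W_1,\dots,W_n$ of $S_h$ and $u^0\in K$, let $u^j$ minimize $F$ over $(u^{j-1}+W_j)\cap K$ for $j=1,\dots,n$.

Let $|\omega_j|$ be the volume of the union $\omega_j$ of the supports of the functions in $W_j$. We call $\sum_j|\omega_j|$ the *swept volume*. It counts how many times the corrections pass over the domain.

**THEOREM 3.3.** *Let $d=3$ and $1\le k\le h^{-3}$.*

*(a) Let $Z$ be the set obtained by drawing $1/h$ nodes of $\Omega$ independently and uniformly. Let $f(v)=\int v$, $u^0=0$, and $\alpha=0$, with $\beta=0$ on $Z$ and $\beta=+\infty$ elsewhere. For every fixed sequence of subspaces with $\dim W_j\le k$, Algorithm 2 satisfies*

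$$\mathbb E\,\frac{F(u^n)-F(u)}{F(u^0)-F(u)}\ \ge\ 1-Ch^{2/3}k^{2/9}\sum_{j=1}^n|\omega_j| .$$

*(b) There is a random sequence of subspaces of dimension at most $k$, independent of the data and with swept volume at most $Ch^{-2/3}k^{-2/9}$, for which Algorithm 2 halves the energy error in expectation for all $\alpha$, $\beta$, $f$, and $u^0\in K$.*

By conditioning, part (a) also applies to random sequences that are independent of $Z$. The two parts therefore match.

*Remark 3.4.* The lower bounds concern the worst case over the data and the number of steps needed to halve the error. They do not exclude faster convergence for regular contact sets. They do not cover extrapolation between steps, or subspaces that adapt to the current contact set, such as the truncated bases of [10].

## 4. The lower bound for an arbitrary coarse space

### 4.1. Technical tools

The first lemma bounds the progress made by corrections on which the load is small.

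**LEMMA 4.1.** *Let $y_0=0$ and $y_j=y_{j-1}+c_j$. Assume that $F(y_{j-1})-F(y_j)\ge\frac12|c_j|_1^2$ and $f(c_j)\le\varepsilon_j|c_j|_1$ for $j=1,\dots,n$. Then $F(0)-F(y_n)\le2\sum_j\varepsilon_j^2$.*

*Proof.* Put $G=F(0)-F(y_n)$. Then $\sum_j|c_j|_1^2\le2G$, and

$$G\le f(y_n)=\sum_jf(c_j)\le\Big(\sum_j\varepsilon_j^2\Big)^{1/2}(2G)^{1/2}.\qquad\square$$

Fix a dyadic width $w\in[\delta,H]$. Consider the half-open dyadic cubes $\prod_{i=1}^d[b_i,b_i+w)$ that lie in $[\frac14,\frac34)^d$ and have $b_1\in H\mathbb Z$. Their number is

$$J=2^{-d}H^{-1}w^{1-d}.$$

Let $Y$ be the set of nodes in these cubes, and let $\nu(g)$ be the average of $g$ over $Y$. Each node of $Y$ has weight $1/\#Y=2^d(H/w)h^d$.

**LEMMA 4.2.** *For $v\in V_i$ with $1\le i\le m$, we have $\nu(v)^2\lesssim Hw|v|_1^2$.*

*Proof.* A node of $Y$ in a subdomain $\Omega_l^\delta$ of color $i$ lies within distance $2w$ of one of the two faces of $\Omega_l^\delta$ normal to the $x_1$ axis. The function $v$ vanishes on these faces. On each grid line in the $x_1$ direction within $\Omega_l^\delta$, the sum of $v(x)^2$ over such nodes is therefore at most $C(w/h)^2$ times the sum of the squared edge differences. By (2.1),

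$$\nu(v)^2\le\nu(v^2)\lesssim(H/w)h^d(w/h)^2h^{2-d}|v|_1^2=Hw|v|_1^2.\qquad\square$$

The next lemma is the main step. A small number of contact points forces the same estimate on the coarse space. Put

$$\Psi_2(s)=\log(1+s),\qquad\Psi_3(s)=\min\{s,s^{1/3}\},\qquad p=J\,\Psi_d(N/J).$$

**LEMMA 4.3.** *If $\dim V_0\le N$, there is a set $Z\subset Y$ with $\#Z\lesssim p$ such that*

$$\nu(v)^2\lesssim Hw|v|_1^2\quad\text{for all } v\in V_0 \text{ that vanish on } Z.$$

*Proof.* Suppose first that $N\le J$, so that $p\simeq N$. The evaluations at the nodes of $Y$ span a space of functionals on $V_0$ of dimension at most $N$. Choose $Z\subset Y$ so that the evaluations on $Z$ form a basis of this space. A function of $V_0$ that vanishes on $Z$ then vanishes on $Y$, and $\nu(v)=0$.

Now let $N>J$, and let $\{\xi_j\}$ be an $a$-orthonormal basis of $V_0$. For dyadic $r\in[h,w]$, let $\Pi_r$ be the orthogonal projection in $L^2(\nu)$ that averages over the nodes of each half-open dyadic cube of side $r$. Its rank is $J(w/r)^d$, and $\Pi_h$ is the identity. The discrete Poincaré inequality on these cubes gives

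$$\nu\big((v-\Pi_rv)^2\big)\lesssim(H/w)r^2|v|_1^2 .$$

Let $r=2^{-i}w>h$. The map $\Pi_{r/2}-\Pi_r=\Pi_{r/2}(I-\Pi_r)$ from $(V_0,a)$ to $L^2(\nu)$ has squared norm at most $CHw4^{-i}$ and rank at most $\min\{N,2^{d(i+1)}J\}$. Its squared Hilbert–Schmidt norm is at most the product of these two numbers. The ranges of these maps are mutually orthogonal, and their sum is $I-\Pi_w$. Hence

$$\sum_j\nu\big((\xi_j-\Pi_w\xi_j)^2\big)\lesssim HwJ\sum_{i\ge0}4^{-i}\min\{N/J,\,2^{di}\}\lesssim Hw\,p. \tag{4.1}$$

Put $q=\lceil\Psi_d(N/J)\rceil$, so that $Jq\simeq p$. In each of the $J$ cubes draw $q$ nodes uniformly, all draws being independent. Let $\hat\nu(g)$ be the average of $g$ over the $Jq$ draws. Then $\mathbb E\hat\nu(g)=\nu(g)$ and

$$\mathbb E\big(\nu(g)-\hat\nu(g)\big)^2=\frac1{Jq}\,\nu\big((g-\Pi_wg)^2\big).$$

By (4.1), some outcome satisfies $\sum_j(\nu(\xi_j)-\hat\nu(\xi_j))^2\lesssim Hw$. Let $Z$ be the set of nodes drawn in this outcome. If $v\in V_0$ vanishes on $Z$, then $\hat\nu(v)=0$. Expanding $v$ in the basis $\{\xi_j\}$ gives

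$$\nu(v)^2=(\nu(v)-\hat\nu(v))^2\le|v|_1^2\sum_j(\nu(\xi_j)-\hat\nu(\xi_j))^2\lesssim Hw|v|_1^2.\qquad\square$$

### 4.2. Proof of Theorem 3.1(a)

We may assume that $R_d(N)$ exceeds a large absolute constant. Otherwise, for small $c$, only $n=0$ is concerned, and $f(v)=\int v$ will do.

*Step 1: a two-obstacle problem.* Take $Z$ from Lemma 4.3, and consider

$$f=\nu,\qquad K_Z=\{v\in S_h:\ v\ge0,\ v=0\text{ on }Z\},\qquad u^0=0 .$$

Every correction vanishes on $Z$. By (2.3) and Lemmas 4.1–4.3,

$$F(0)-F(u^n)\lesssim nHw .$$

If $e\in K_Z$ and $\nu(e)\ge\frac12$, then minimizing $F$ over the positive multiples of $e$ gives $F(0)-F(u)\ge1/(8|e|_1^2)$. Therefore (3.2) holds for this problem whenever

$$n\le\frac c{Hw|e|_1^2}. \tag{4.2}$$

It remains to choose $w$ and $e$. Fix $\chi\in S_h$ with $0\le\chi\le1$, $\chi=1$ on $[\frac14,\frac34]^d$, and $|\chi|_1\lesssim1$.

*Step 2: the case $d=3$.* Let $e$ be obtained from $\chi$ by setting its nodal values on $Z$ to zero. By (2.1), $|e|_1^2\lesssim1+hp$. Thus the right-hand side of (4.2) is at least a constant times

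$$\Theta(w)=\frac1{Hw(1+hp)} .$$

Since $p\le N$, we have $\Theta(\delta)\gtrsim\min\{\Lambda,\Lambda/(Nh)\}$. Since $p\le J^{2/3}N^{1/3}$, we also have

$$\Theta(w)\gtrsim\min\{1/(Hw),\ X(w/H)^{1/3}\}.$$

The two terms agree at $w_*=H^{-1/2}X^{-3/4}$, where their value is $X^{3/4}H^{-1/2}$. If $w_*\le\delta$, the minimum at $w=\delta$ equals $\Lambda$. If $w_*\ge H$, the minimum at $w=H$ equals $X$. Otherwise some admissible $w$ is within a factor two of $w_*$. It follows that $R_3(N)\lesssim1+\max_w\Theta(w)$.

Choose a maximizing $w$. If $\#Z>\#Y/2$, then $Hwhp\gtrsim(w/h)^2\ge1$, so $\Theta(w)\lesssim1$. This has been excluded. Hence $\nu(e)\ge\frac12$, and (4.2) covers all $n\le cR_3(N)$.

*Step 3: the case $d=2$.* Take $w=\delta$ and put $A=\log(1+NH\delta)$. Then $J=\Lambda/4$ and $\#Z\lesssim\Lambda A$. Put $\rho=c_0\delta/A$, with a small absolute constant $c_0\le\frac12$ to be fixed below. Since $A\ge\log(1+\delta/H)\ge\delta/(2H)$, we have $\rho\le H$. Since $A\le NH\delta$, we have $L\le\delta(1+A)/A$, and therefore

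$$\log(2L/h)\le\log(\rho/h)+A+\log(2/c_0). \tag{4.3}$$

If $\rho<2h$, then $A>c_0/2$, and (4.3) gives $R_2(N)\lesssim1$. We may thus assume that $\rho\ge2h$.

At most $C(\delta/h)(\rho/h)$ nodes of $Y$ lie within distance $\rho$ of a given node, and their total weight is $O(H\rho)$. The nodes of $Y$ within distance $\rho$ of $Z$ therefore have total weight at most $C\Lambda AH\rho=Cc_0$. Fix $c_0$ so that this is at most $\frac12$. Define

$$\eta_z(x)=\min\Big\{1,\frac{\log\max\{1,|x-z|/h\}}{\log(\rho/h)}\Big\},\qquad e=I_h\min\big(\{\chi\}\cup\{\eta_z:z\in Z\}\big).$$

Then $e\in K_Z$ and $\nu(e)\ge\frac12$.

For $1\le i\le\rho/h$, there are $O(i)$ edges joining nodes at distances $ih$ and $(i+1)h$ from $z$. Along each of them $\eta_z$ changes by at most $1/(i\log(\rho/h))$, and it is constant along all other edges. An edge difference of a minimum is at most the largest edge difference of its members. So (2.1) yields

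$$|e|_1^2\lesssim1+\frac{\Lambda A}{\log(\rho/h)} .$$

The right-hand side of (4.2) is therefore at least $c\min\{\Lambda,\log(\rho/h)/A\}$. By (4.3) and the assumption that $R_2(N)$ is large, this is at least $cR_2(N)$.

*Step 4: removal of the upper obstacle.* Let $K_+=\{v\in S_h:v\ge0\}$ and $\sigma(v)=\sum_{z\in Z}v(z)$. Then $K_Z=\{v\in K_+:\sigma(v)\le0\}$.

Only finitely many subproblems occur in the first $\lfloor cR_d(N)\rfloor$ iterations. Each of them minimizes $F$ over a polyhedron $P=(y+V_i)\cap K_+$ under the additional linear constraint $\sigma\le0$. By the Karush–Kuhn–Tucker theorem for linear constraints, its solution $y^+$ minimizes $F+\gamma\sigma$ over $P$ for some $\gamma\ge0$. Since $\sigma\ge0$ on $P$ and $\sigma(y^+)=0$, the same holds for every larger $\gamma$.

Choose one $\gamma$ that serves all these subproblems. By induction, the problem with load $\nu-\gamma\sigma$ on $K_+$ has the same iterates in this range, with the same energies. Its minimum energy is no larger than that of the problem on $K_Z$. Hence (3.2) remains true. $\square$

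## 5. Coarse spaces that attain the lower bound

Put

$$t(x)=\min_{1\le i\le d}\operatorname{dist}(x_i,H\mathbb Z),\qquad\Gamma_r=\{x\in\Omega:t(x)<r\}.$$

On an interval $I$ we have $\sup_Iv^2\le2|I|^{-1}\int_Iv^2+2|I|\int_I(v')^2$. For $v\in H_0^1(0,1)$ we have $\sup v^2\le\int_0^1(v')^2$. Applying these inequalities on lines normal to the interfaces, as in [7], gives, for $v\in H_0^1(\Omega)$,

$$\|v\|_{0,\Gamma_\delta}^2\lesssim\frac\delta r\|v\|_{0,\Gamma_r}^2+\delta r|v|_1^2\qquad(\delta\le r\le H), \tag{5.1}$$

$$\|v\|_{0,\Gamma_r}^2\lesssim\frac rH|v|_1^2\qquad(r>0). \tag{5.2}$$

Define $B(v)=|v|_1^2+\delta^{-2}\|v\|_{0,\Gamma_\delta}^2$.

### 5.1. A convergence criterion

The following lemma plays the role of Assumption 1 and Theorem 3.1 of [2]. We give a direct proof in order to keep the sharp dependence on $\delta$.

**LEMMA 5.1.** *Let $R\ge1$. Assume that for every nonnegative $e\in S_h$ there is $v_0\in V_0$ with*

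$$0\le v_0\le e,\qquad B(e-v_0)\lesssim R|e|_1^2 . \tag{5.3}$$

*Then every iteration of Algorithm 1 reduces the energy error by a factor $1-c/R$.*

*Proof.* Take a tensor product partition of unity $\theta_1,\dots,\theta_m$ on $\Omega$ with the following properties: $\theta_i\ge0$, $\theta_i$ vanishes outside the subdomains of color $i$, $|\nabla\theta_i|\lesssim1/\delta$, and $\nabla\theta_i=0$ outside $\overline{\Gamma_\delta}$. In this proof $\theta_iv$ stands for $I_h(\theta_iv)$. By (2.1), $|\theta_iv|_1^2\lesssim B(v)$. The set $\Gamma_\delta\cap\Omega_l^\delta$ lies within distance $2\delta$ of the faces of $\Omega_l^\delta$. Friedrichs' inequality therefore gives $B(v)\lesssim|v|_1^2$ for $v\in V_j$, $j\ge1$.

Let $y_0,\dots,y_m$ be as in Algorithm 1. Put $c_i=y_i-y_{i-1}$, $g_i=F'(y_i)$, and $\Delta=F(y_0)-F(y_m)$. Write $g_i(x)$ for the value of $g_i$ on the nodal basis function at $x$. For $i\ge1$ and every node $x$ in a subdomain of color $i$, optimality means that

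$$g_i(x)(\lambda-y_i(x))\ge0\quad\text{for all real }\lambda\in[\alpha(x),\beta(x)]. \tag{5.4}$$

In particular, $g_i(x)c_i(x)\le0$ at every node. By (2.3),

$$\Delta=\sum_{i=1}^m\Big(|\langle g_i,c_i\rangle|+\tfrac12|c_i|_1^2\Big). \tag{5.5}$$

Let $e=u-y_0$. Apply (5.3) to the nodal positive and negative parts of $e$, and subtract the results. We obtain $v_0\in V_0$ such that $v_0$ and $r=e-v_0$ lie between $0$ and $e$ at every node, and $B(r)\lesssim R|e|_1^2$. Thus $y_0+v_0$ and $y_0+r$ belong to $K$. Optimality of the coarse step gives $\langle g_0,v_0\rangle\ge0$, whence

$$F(y_0)-F(u)+\tfrac12|e|_1^2=-\langle g_0,e\rangle\le-\langle g_0,r\rangle=\sum_{i=1}^m\big(a(y_i-y_0,\theta_ir)-\langle g_i,\theta_ir\rangle\big). \tag{5.6}$$

By (5.5), the first term in each summand is at most $C(R\Delta)^{1/2}|e|_1$.

For the second term, write $r=(y_0+r-y_i)+\sum_{j=1}^ic_j$. By (5.4), $\langle g_i,\theta_i(y_0+r-y_i)\rangle\ge0$. For $1\le j\le i$, the nodal signs of $g_jc_j$ and (5.5) give

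$$\langle g_i,\theta_ic_j\rangle=\langle g_j,\theta_ic_j\rangle+a(y_i-y_j,\theta_ic_j)\ge\langle g_j,c_j\rangle-C\Delta\ge-C\Delta .$$

The right-hand side of (5.6) is therefore at most $CR\Delta+\frac12|e|_1^2$. Hence $F(y_0)-F(u)\le CR\Delta$. Since $F(y_0)\le F(u^n)$, the lemma follows. $\square$

By (5.2), the choice $v_0=0$ satisfies (5.3) with $R=\Lambda$, for any coarse space. In the constructions below we may thus assume that $R_d(N)<\Lambda$.

### 5.2. Graded partitions of unity

A family $\{\phi_j\}$ of nonnegative continuous piecewise linear functions on $\mathcal T_h$ is called *admissible* if the following hold:

- $\sum_j\phi_j=1$ on $\mathbb R^d$.
- Each $\phi_j$ is supported in a closed grid-aligned cube $Q_j$ whose side lies in $[s_j,3s_j]$, where $s_j\ge h$.
- $|\nabla\phi_j|\lesssim1/s_j$.
- Each point lies in a bounded number of the cubes $Q_j$.

The *associated space* is the span of those $\phi_j$ for which $Q_j\subset\overline\Omega$. For example, the nodal basis functions of $\mathcal T_s$, with cubes of side $2s$, form an admissible family whose associated space is $S_s$.

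For $e\in S_h$, put $a_j=\max_{Q_j}e-\min_{Q_j}e$. The discrete Sobolev inequality [3, Lemma 2.3], combined with Poincaré's inequality, states that

$$s_j^{d-2}a_j^2\lesssim\kappa(s_j)|e|_{1,Q_j}^2 . \tag{5.7}$$

The next lemma applies the interpolation by local minima of [16] to such a family.

**LEMMA 5.2.** *Let $e\in S_h$ be nonnegative. Then $v=\sum_j(\min_{Q_j}e)\phi_j$ lies in the associated space, $0\le v\le e$, and, with $s=\max_js_j$,*

$$|v|_1^2+s^{-2}\|e-v\|_0^2\lesssim\kappa(s)|e|_1^2 . \tag{5.8}$$

*If $s\le H$, then also*

$$\delta^{-2}\|e-v\|_{0,\Gamma_\delta}^2\lesssim\max_{Q_j\cap\Gamma_\delta\ne\emptyset}\frac{s_j\kappa(s_j)}\delta\,|e|_1^2 . \tag{5.9}$$

*Proof.* The minimum of $e$ over $Q_j$ is zero unless $Q_j\subset\overline\Omega$, and $0\le v\le e$ is clear. We have $(e-v)^2\le\sum_ja_j^2\phi_j$. Since $\sum_j\nabla\phi_j=0$, we also have $|\nabla v|\le\sum_ja_j|\nabla\phi_j|$. Integration, bounded overlap, and (5.7) give (5.8). For (5.9), use in addition $|Q_j\cap\Gamma_\delta|\lesssim\delta s_j^{d-1}$. $\square$

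In particular, $S_H$ satisfies (5.3) with $R=\min\{\Lambda,\kappa(H)H/\delta\}\simeq R_d(H^{-d})$.

To obtain graded families, let $\ell:\mathbb R^d\to[h,H]$ be Lipschitz with constant $\frac12$. Let $q_j$ be the maximal closed dyadic cubes whose side $s_j$ is at most $\min_{q_j}\ell$. They tile $\mathbb R^d$, and $h\le s_j\le H$. Let $Q_j$ be the cube concentric with $q_j$ of side $3s_j$. Maximality and the Lipschitz condition give

$$s_j/2\le\ell\le4s_j\quad\text{on }Q_j. \tag{5.10}$$

Hence the cubes $Q_j$ have bounded overlap, and intersecting ones have comparable sides. With $b_j=(1-\operatorname{dist}(\cdot,q_j)/s_j)_+$, the functions $\phi_j=I_h(b_j/\sum_ib_i)$ form an admissible family. We denote its associated space by $V(\ell)$.

By (5.10), a set $E$ contains at most $C\int_E\ell^{-d}$ of the cubes $q_j$. We shall evaluate such integrals by means of

$$\int_\Omega g(t(x))\,dx\le\frac{2d}H\int_0^\infty g(t)\,dt\qquad(g\ge0). \tag{5.11}$$

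### 5.3. Three dimensions

**LEMMA 5.3.** *Let $d=3$, $N\ge H^{-3}$, and $R=R_3(N)<\Lambda$. There is a space $V_0$ of dimension $O(N)$ that satisfies (5.3).*

*Proof.* Put

$$\ell_1=\min\{H,Rh\},\qquad\ell_0=\min\{\ell_1,(Rh\delta)^{1/2}\},\qquad\ell=\min\{\ell_1,\ell_0+t/2\},$$

$$w=\min\{H,1/(HR)\},\qquad\zeta=\min\{1,(2-t/w)_+\}.$$

Note that $\ell_0\ge h$ and $w\ge\delta$. Define $V_0=\{I_h(\zeta v):v\in V(\ell)\}$.

*Dimension.* Only cubes $Q_j\subset\overline\Omega$ that meet $\Gamma_{2w}$ contribute. By (5.10) they have $s_j\le2\ell_0+2w$, so $t\le C(w+\ell_0)$ on them. By (5.11),

$$\dim V_0\lesssim\frac1H\int_0^{C(w+\ell_0)}\big(\ell_1^{-3}+(\ell_0+t/2)^{-3}\big)\,dt\lesssim\frac w{H\ell_1^3}+\frac1{H\ell_0^2}.$$

Inserting the definitions of $\ell_0$ and $\ell_1$, we find

$$\dim V_0\lesssim H^{-3}+\frac w{H(Rh)^3}+\frac1{H(Rh)^2}+\frac\Lambda{Rh}.$$

The first term is at most $N$. The second equals $N(X/R)^3\min\{1,1/(H^2R)\}$, which is at most $N$ because $R\ge\min\{X,X^{3/4}H^{-1/2}\}$. The fourth is at most $N$ because $R\ge\Lambda/(Nh)$. The third is at most the geometric mean of the second and the fourth, since $w\ge\delta$.

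*Approximation.* Given $e\ge0$, take $v$ from Lemma 5.2 and put $v_0=I_h(\zeta v)$. Then $0\le v_0\le e$, and $v_0=v$ on $\Gamma_\delta$. Since $s_j\le Rh$, (5.8) gives $|v|_1^2\lesssim R|e|_1^2$. If $w=H$, then $\zeta=1$ and $v_0=v$. Otherwise $1/(Hw)=R$, and (2.1) and (5.2) give

$$|v_0|_1^2\lesssim|v|_1^2+w^{-2}\|e\|_{0,\Gamma_{3w}}^2\lesssim R|e|_1^2 .$$

If $Q_j$ meets $\Gamma_\delta$, then $s_j\le2\ell_0+\delta$, so $s_j\le2\delta$ or $s_j\le4\ell_0$. In both cases $s_j^2/(h\delta)\le16R$. Now (5.9) completes the proof of (5.3). $\square$

### 5.4. Two dimensions

Interpolation by local minima loses the whole factor $\log(2s_j/h)$. To obtain a quotient of logarithms, we spread each local dip of $e$ over a region larger than $Q_j$.

**LEMMA 5.4.** *Let $d=2$, $N\ge H^{-2}$, and $R=R_2(N)<\Lambda$. There is a space $V_0$ of dimension $O(N)$ that satisfies (5.3).*

*Proof.* We have $\delta\le L\le H$. Put $M=(NHL)^{1/2}\ge1$ and

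$$\ell=\max\Big\{h,\ \frac L{8M}\Big(1+\frac tL\Big)^{3/4}\Big\},\qquad D=8L+t,\qquad\kappa_*=1+\frac{\log(2L/h)}{\log(2M)} .$$

Then $\ell$ is Lipschitz with constant $\frac12$, $h\le\ell\le H$, and $D\ge8\ell$. Take $V_0=V(\ell)$. By (5.11), $\dim V_0\lesssim M^2/(HL)=N$.

Let $x_j$ be the center of $Q_j$ and $D_j=D(x_j)$, so that $D_j\ge8s_j$. We claim that

$$\kappa(s_j)\lesssim\kappa_*\log(D_j/s_j). \tag{5.12}$$

This is clear if $s_j=h$. Otherwise $\ell(x_j)\ge s_j>h$. With $\lambda=\log(1+t(x_j)/L)$, we then have

$$\kappa(s_j)\le\log(2L/h)+\lambda,\qquad\log(D_j/s_j)\ge\log(2M)+\lambda/4,$$

which proves (5.12).

Define

$$\psi_j(x)=\min\Big\{1,\frac{\big(\log(D_j/(2|x-x_j|))\big)_+}{\log(D_j/(3s_j))}\Big\}.$$

Then $\psi_j=1$ on $Q_j$, and $D\ge D_j/2$ on the support of $\psi_j$. Direct integration over $\mathbb R^2$ gives

$$|\psi_j|_1^2+\|\psi_j/D\|_0^2\lesssim1/\log(D_j/s_j).$$

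Given $e\ge0$, put $b=\max_ja_j\psi_j$, where only finitely many $a_j$ are nonzero. Almost everywhere, $b^2\le\sum_ja_j^2\psi_j^2$ and $|\nabla b|^2\le\sum_ja_j^2|\nabla\psi_j|^2$. By (5.7) and (5.12),

$$|b|_1^2+\|b/D\|_0^2\lesssim\kappa_*|e|_1^2 . \tag{5.13}$$

Let $g=(e-b)_+$. On $Q_j$ we have $b\ge a_j$, and therefore $0\le g\le\min_{Q_j}e$. Let $\bar g_j$ be the mean of $g$ over $Q_j$, and put $v_0=\sum_j\bar g_j\phi_j$. As in Lemma 5.2, $v_0\in V_0$ and $0\le v_0\le e$.

Since $g-v_0=\sum_j(g-\bar g_j)\phi_j$, Poincaré's inequality on the cubes $Q_j$ gives

$$|g-v_0|_1^2+\|(g-v_0)/\ell\|_0^2\lesssim|g|_1^2\lesssim|e|_1^2+|b|_1^2 .$$

Moreover, $0\le e-g\le b$ and $\ell\le D$. With (5.13) we obtain

$$|e-v_0|_1^2+\|(e-v_0)/D\|_0^2\lesssim\kappa_*|e|_1^2 .$$

On $\Gamma_L$ we have $D\le9L$. Hence (5.1) with $r=L$ yields

$$B(e-v_0)\lesssim(L/\delta)\kappa_*|e|_1^2 .$$

If $NH\delta\le1$, then $L/\delta\le1/\log(1+NH\delta)$ and $\kappa_*\lesssim\log(2L/h)$. If $NH\delta>1$, then $L=\delta$ and $\log(2M)\ge\frac12\log(1+NH\delta)$. In both cases $(L/\delta)\kappa_*\lesssim R$. $\square$

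*Proof of Theorem 3.1(b).* Let $C_*\ge1$ be an absolute constant such that the spaces of Lemmas 5.3 and 5.4 have dimension at most $C_*N$. If $N\ge C_*H^{-d}$, apply these lemmas with $N/C_*$ in place of $N$, or take $V_0=S_H$ if $R_d(N/C_*)=\Lambda$. If $N<C_*H^{-d}$, take $V_0=S_H$. In each case $\dim V_0\le N$, and (3.1) shows that (5.3) holds with $R=R_d(N)$. Lemma 5.1 completes the proof. $\square$

## 6. Proof of Theorem 3.3

*Part (a).* We use the following inequality of Lieb [11]. If $\xi_1,\dots,\xi_k\in H^1(\mathbb R^3)$ have orthonormal gradients in $L^2$, then

$$\Big\|\sum_i\xi_i^2\Big\|_{L^3(\mathbb R^3)}\le Ck^{1/3}. \tag{6.1}$$

Let $\varepsilon_j$ be the supremum of $f(v)$ over all $v\in W_j$ that vanish on $Z$ and satisfy $|v|_1\le1$. By the Hölder and Sobolev inequalities,

$$\varepsilon_j^2\lesssim|\omega_j|^{5/3}. \tag{6.2}$$

Now let $\nu$ be the average over all nodes in $\Omega$, and let $\hat\nu$ be the average over the $1/h$ draws. Since $f(v)=h^3\sum_xv(x)$, we have $|f(v)|\le|\nu(v)|$. Let $\{\xi_i\}$ be an $a$-orthonormal basis of $W_j$. As in Lemma 4.3, $\varepsilon_j^2\le\sum_i(\nu(\xi_i)-\hat\nu(\xi_i))^2$. Independence of the draws, (2.1), Hölder's inequality, and (6.1) give

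$$\mathbb E\,\varepsilon_j^2\le h\sum_i\nu(\xi_i^2)\lesssim h\int_{\omega_j}\sum_i\xi_i^2\lesssim hk^{1/3}|\omega_j|^{2/3}. \tag{6.3}$$

The geometric mean of (6.2) and (6.3), with weights $\frac13$ and $\frac23$, gives $\mathbb E\,\varepsilon_j^2\lesssim h^{2/3}k^{2/9}|\omega_j|$. By (2.3) and Lemma 4.1,

$$\mathbb E\big(F(0)-F(u^n)\big)\lesssim h^{2/3}k^{2/9}\sum_j|\omega_j| .$$

Finally, let $e$ be obtained from the function $\chi$ of section 4.2 by setting its nodal values on $Z$ to zero. Then $e\in K$ and $|e|_1^2\lesssim1+h\,\#Z\le2$. Also $f(e)\ge\frac18-h^2\ge\frac1{16}$. Minimizing over the positive multiples of $e$ shows that $F(0)-F(u)\gtrsim1$ for every outcome of $Z$. This proves (a).

*Part (b).* We combine the multilevel splitting by local minima of [16] with a random choice of subspaces, as in [8]. Let $b\ge1$ be the largest power of two with $(2b-1)^3\le k$. Let $s_*$ be the largest power of two not exceeding $h^{1/3}b^{-2/3}$. Then $s_*\ge h$, and

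$$R:=s_*/h\simeq(bs_*)^{-2}\simeq h^{-2/3}k^{-2/9}.$$

For each dyadic $s\in[h,s_*]$, consider the cubes of side $2bs$ centered at the points of $bs\mathbb Z^3$. The functions of $S_s$ supported in one such cube form a space of dimension at most $k$. Color the cubes by parity with eight colors, so that cubes of one color have disjoint interiors. Let $W_{s,i}$ be the sum of the spaces of level $s$ and color $i$.

In one *round* we draw a pair $(s,i)$ with probability $\pi_s$ proportional to $s^{1/2}$, so that $\pi_s\simeq(s/s_*)^{1/2}$. We then correct successively in all spaces of that level and color. This is the same as minimizing over $W_{s,i}$, and the swept volume of the round is at most one. Different rounds are independent.

Let $e\in S_h$ be nonnegative. Put $e_h=e$, and for $s>h$ let $e_s\in S_s$ be given by Lemma 5.2. We have $e_{2s}\le e_s$. This is clear for $s=h$. For $s>h$, if a basis function of $\mathcal T_{2s}$ is positive at a node of $\mathcal T_s$, then its cube contains the cube of that node, which gives the inequality.

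Put $d_s=e_s-e_{2s}$ for $s<s_*$, and $d_{s_*}=e_{s_*}$. Let $\theta_{s,i}$ be the sum of the trilinear nodal functions of color $i$ on the grid $bs\mathbb Z^3$. The functions $z_{s,i}=I_s(\theta_{s,i}d_s)\in W_{s,i}$ satisfy $0\le z_{s,i}\le e$ and

$$\sum_{s,i}z_{s,i}=e,\qquad|z_{s,i}|_1^2\lesssim|d_s|_1^2+(bs)^{-2}\|d_s\|_0^2\lesssim\frac sh|e|_1^2 . \tag{6.4}$$

For $s<s_*$ the last step follows from (5.8). For $s=s_*$ it follows from (5.8), the bound $\|d_{s_*}\|_0\le\|e\|_0\lesssim|e|_1$, and the choice of $s_*$.

Let $y$ be the current iterate, and now let $e=u-y$. Apply this construction to the nodal positive and negative parts of $e$, and subtract. We obtain functions $z_{s,i}\in W_{s,i}$ that sum to $e$, obey the final bound in (6.4), and lie between $0$ and $e$ at every node. In particular $y+z_{s,i}\in K$, and

$$\sum_{s,i}\pi_s^{-1}|z_{s,i}|_1^2\lesssim R|e|_1^2 .$$

Put $\tau=c/R$. Since $\pi_s\gtrsim R^{-1/2}$, we have $\tau/\pi_s\le1$ for small $c$. So $y+(\tau/\pi_s)z_{s,i}$ is feasible when the pair $(s,i)$ is drawn. The expected decrease of $F$ in one round is therefore at least

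$$-\tau\langle F'(y),e\rangle-\frac{\tau^2}2\sum_{s,i}\frac{|z_{s,i}|_1^2}{\pi_s}\ \ge\ \tau\big(F(y)-F(u)\big)+\frac\tau2(1-C\tau R)|e|_1^2\ \ge\ \tau\big(F(y)-F(u)\big),$$

again for small $c$. After $\lceil1/\tau\rceil\lesssim R$ rounds, the expected energy error is at most half of its initial value. $\square$
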